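\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bh}{\mathbf{h}}
\renewcommand{\epsilon}{\varepsilon}

\title{Monoculture Robustness from a Ghost Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of \citet{CKR26}, that pointwise replicability implies \textit{monoculture robustness}. Suppose a $\rho$-pointwise replicable learner errs at a point $x$ with probability $q_x$. Their theorem says that, outside a set of samples of probability $\rho/\tau$, the chance that $k$ independent runs on one sample all err at $x$ is at most $(2q_x+\tau)^k$. Their proof assigns a majority label to each random seed and combines three auxiliary results about these labels. We instead compare a run with a second run that has the same seed and a fresh \textit{ghost sample}. One union bound and one use of Markov's inequality then give the stronger bound $(q_x+\tau)^k$. One further line recovers the clause of their theorem about individual good samples. We also give a short proof of their sample complexity lower bound.
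\end{abstract}

\section{Introduction}

An applicant who is wrongly turned down by one lender can try another. The second attempt is worth little if both lenders trained their models on the same data and inherited the same mistakes. This is an instance of \textit{algorithmic monoculture} \citep{KR21}. \citet{CKR26} study it in Probably Approximately Correct (PAC) learning, through the probability that $k$ accurate hypotheses are all wrong about one individual $x$.

If a single run errs at $x$ with probability $q_x$, then $k$ runs on independent datasets all err with probability $q_x^k$. The main theorem of \citet{CKR26} shows that exponential decay survives when the runs share a dataset, provided the learner is \textit{pointwise replicable}: replacing the sample while keeping the seed rarely changes the prediction at $x$.

In this paper we observe that the definition of replicability can be applied to this question as it stands. If a run errs at $x$, then either a run with the same seed on a fresh sample errs as well, or the two runs disagree. The first event has probability $q_x$, whatever the original sample was. The second is exactly the event that replicability bounds.

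\subsection*{Contributions.}

\textbf{1. A direct proof of the main theorem.} In Section~\ref{sec:rep} we prove every assertion of the replicability theorem of \citet[Section~4]{CKR26}, with no auxiliary lemmas. The high-probability bound improves from $(2q_x+\tau)^k$ to $(q_x+\tau)^k$, with the same failure probability $\rho/\tau$. Its base is thus within $\tau$ of the base for independent datasets.

\textbf{2. A short proof of the lower bound.} The other theorem proved by \citet{CKR26} says that joint error $\gamma$ can require $\Omega(\log(1/\gamma))$ times the usual number of examples. In Section~\ref{sec:lower} we obtain it by examining the learner on the all-zero target. This argument is independent of the main theorem, and its details are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

The closest work is \citet{CKR26}, to whom the model and both theorems are due. Theirs are the only earlier proofs we know. Their \textit{monomatrix} argument tabulates the outcome at $x$ by seed and sample, and takes the majority label of each seed. One lemma bounds the fraction of samples that often deviate from these labels. A second bounds the fraction of seeds whose label is wrong, and introduces the factor $2$. A corollary adds the two kinds of error. Attaching a canonical output to each seed goes back to \citet{GKM21} and \citet{ILPS22}. The latter introduced replicability, and \citet{HIY25} introduced its pointwise form.

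The tools we use in place of that argument are standard. Ghost samples go back to \citet{VC71}. \citet[Theorem~1]{KKMV23} view the shared seed as a coupling, to show that a replicable learner has nearby output distributions on independent samples; see also \citet{BGH23}. \citet[Lemma~4.5]{AACNS25} use the same coupling inequality for the acceptance probabilities of a tester. Inequality~\eqref{eq:ghost} below is an averaged form of it. Our contribution is to notice that it replaces the monomatrix argument and sharpens its conclusion. Our lower bound keeps the unseen positive point of \citet{CKR26}, and analyzes it by the usual comparison of two nearly indistinguishable distributions (Le Cam's two-point method).

\section{Model}\label{sec:model}

We use the setting of \citet{CKR26}. Examples from $\cD$ are points of a domain $\cX$ labeled by a target $f^*:\cX\to\{0,1\}$, and the loss of a hypothesis is $\cL_\cD(h)=\Pr_{x}[h(x)\ne f^*(x)]$. An algorithm receives a sample $S\sim\cD^n$ and an independent seed $r$, and its output is written $\cA(S;r)$.

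\begin{definition}[PAC Learner]
An algorithm returning $\bh=(h_1,\dots,h_k)$ is an \textit{$(\epsilon,\delta)$-learner} for a class $\cH$ if, for every $\cD$ and each $i$, we have $\cL_\cD(h_i)\le\inf_{h\in\cH}\cL_\cD(h)+\epsilon$ with probability at least $1-\delta$. In the realizable setting this is required only when $f^*\in\cH$. The least sample size that admits such a learner is $n_\cH(\epsilon,\delta)$.
\end{definition}

\paragraph{Conjunctive error.} Let $e_k(\bh,x)$ be the indicator that $h_i(x)\ne f^*(x)$ for all $i\in[k]$. The \textit{individual monoculture error} at $x$ is $\Pr[e_k(\bh,x)=1]$. For an algorithm that returns one hypothesis, the \textit{single-run error} is
\[
q_x=\Pr_{S,r}[\cA(S;r)(x)\ne f^*(x)].
\]

\paragraph{Same-sample meta-algorithm.} Given $S$, this algorithm draws independent seeds $r_1,\dots,r_k$ and returns $h_i=\cA(S;r_i)$. Each $h_i$ is distributed as a single run, so the meta-algorithm is an $(\epsilon,\delta)$-learner whenever $\cA$ is.

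\section{Sample Complexity Lower Bound}\label{sec:lower}

We first consider arbitrary realizable learners, proper or not, that receive $t\cdot n_\cH(\epsilon,\delta)$ examples for a multiplier $t\ge1$.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $k<1/(2\epsilon)$, $\gamma\le2/5$ and $\delta\le\gamma/(4k)$. For every $T\ge1$ there is a class $\cH$ of VC dimension $d$ on a finite domain $\cX$ with the following property. For every $(\epsilon,\delta)$-learner that returns $k$ hypotheses from $N\le T\cdot n_\cH(\epsilon,\delta)$ examples, there are $f^*\in\cH$ and $x\in\cX$ such that, under the uniform marginal,
\[
\Pr[e_k(\bh,x)=1]>\gamma.
\]
\end{theorem}

Taking $T=\lceil\ln(1/\gamma)\rceil$ gives the bound $t=\Omega(\log(1/\gamma))$ of \citet[Theorem~3.1]{CKR26}. For $\gamma>2/5$ that bound is immediate, since $\ln(1/\gamma)<1\le t$.

The idea is as follows. On the all-zero target, accurate hypotheses rarely predict $1$, so at some point $x$ all $k$ of them often predict $0$. Now change the label of $x$ to $1$. On a large domain the sample is unlikely to reveal the change, and the same predictions become a joint error.

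\begin{remark}
The class and the marginal are fixed in advance, while the target and the point depend on the learner. This is also the order of quantifiers in the proof of \citet{CKR26}, although their statement names the target first. The dependence cannot be removed. A learner could return one preselected hypothesis whenever it fits the sample, and run a standard learner otherwise. This adds at most $(1-\epsilon)^N$ to its failure probability, and it never errs when that hypothesis is the target.
\end{remark}

\section{Monoculture Robustness via Replicability}\label{sec:rep}

We turn to the main theorem. Fix $\cD$, a point $x$, and an algorithm $\cA$ that returns one hypothesis. Write $a(S,r)=\cA(S;r)(x)$ for its prediction at $x$. Throughout, the samples $S,S'\sim\cD^n$ and the seed $r$ are independent. The theorem is stated in terms of two existing definitions.

\begin{definition}[Pointwise Replicability, \citealp{HIY25}]\label{def:rep}
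The algorithm $\cA$ is \textit{$\rho$-pointwise replicable} if, for every choice of $\cD$ and $x$,
\[
\Pr_{S,S',r}[a(S,r)\ne a(S',r)]\le\rho.
\]
\end{definition}

\begin{definition}[$\tau$-bad samples, \citealp{CKR26}]\label{def:bad}
For each seed $r$, let $v_r$ be the most likely value of $a(S',r)$ over $S'$, with ties broken by a fixed rule. A sample $S$ is \textit{$\tau$-bad} if $\Delta(S):=\Pr_r[a(S,r)\ne v_r]$ exceeds $\tau$.
\end{definition}

\subsection{The Ghost Sample Argument}

We hold the real sample $S$ fixed and compare $a(S,r)$ with $a(S',r)$. The ghost sample $S'$ appears only in the analysis.

\begin{theorem}\label{thm:main}
Let $\cA$ be $\rho$-pointwise replicable, let $\bh=(h_1,\dots,h_k)$ be the output of the same-sample meta-algorithm, and let $\tau\in(0,1)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\rho/\tau$ over $S\sim\cD^n$,
\[
\Pr[e_k(\bh,x)=1\mid S]\le(q_x+\tau)^k.
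\]
In particular, the bound $(q_x+\sqrt\rho)^k$ holds with probability at least $1-\sqrt\rho$.
\item[(ii)] For every sample $S$ that is not $\tau$-bad,
\[
\Pr[e_k(\bh,x)=1\mid S]\le(2q_x+\tau)^k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed sample $S$, let
\[
p(S)=\Pr_r[a(S,r)\ne f^*(x)],\qquad \Gamma(S)=\Pr_{S',r}[a(S,r)\ne a(S',r)].
\]
The $k$ seeds are independent, so $\Pr[e_k(\bh,x)=1\mid S]=p(S)^k$. If $a(S,r)$ is wrong, then $a(S',r)$ is wrong or differs from it. Hence
\begin{equation}\label{eq:ghost}
p(S)\le q_x+\Gamma(S).
\end{equation}

(i) Definition~\ref{def:rep} says that $\E_S[\Gamma(S)]\le\rho$. By Markov's inequality, $\Gamma(S)\le\tau$ with probability at least $1-\rho/\tau$, and \eqref{eq:ghost} gives the claim. For the special case take $\tau=\sqrt\rho$ (if $\rho=0$, then $\Gamma(S)=0$ almost surely).

(ii) For each $r$, the prediction $a(S',r)$ is at least as likely to equal $v_r$ as to equal $f^*(x)$. Therefore
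\begin{equation}\label{eq:good}
\Gamma(S)\le\Delta(S)+\Pr_{S',r}[a(S',r)\ne v_r]\le\tau+q_x,
\end{equation}
and \eqref{eq:ghost} again gives the claim.
\end{proof}

The theorem of \citet{CKR26} consists of part~(ii) together with part~(i) with $2q_x$ in place of $q_x$, so it follows in full. It also assumes that $q_x<1/2$ and that $\cA$ is an $(\epsilon,\delta)$-learner, neither of which the inequalities need. We close with two remarks that are not part of the proof.

\begin{remark}[The base $q_x$ is the right one]
Exchanging the two runs in the argument for \eqref{eq:ghost} gives $q_x\le p(S)+\Gamma(S)$. So on the event $\Gamma(S)\le\tau$ used in part~(i), for all $k$ at once,
\[
\max\{q_x-\tau,0\}^k\le\Pr[e_k(\bh,x)=1\mid S]\le(q_x+\tau)^k.
\]
\end{remark}

\begin{remark}[Bad samples are rare]
We did not need the lemma of \citet{CKR26} that $S$ is $\tau$-bad with probability at most $\rho/\tau$, but it is easily recovered. Comparing $v_r$ with $a(S,r)$ instead of $f^*(x)$ gives $\E_{S'}[\Delta(S')]=\Pr_{S',r}[a(S',r)\ne v_r]\le\Gamma(S)$ for every $S$. Averaging over $S$ yields $\E[\Delta]\le\rho$, and Markov's inequality applies.
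\end{remark}

\section{Discussion}

Replicability compares two runs with each other, and $q_x$ compares a run with the truth. The monomatrix argument first converts each of these into a comparison with the majority labels, at the cost of one lemma apiece. When the ghost run is the intermediate object, the two terms of the union bound are already the two quantities we are given, and both conversions disappear. Majority labels play no role in our high-probability guarantee. They enter the proof only in \eqref{eq:good}, because part~(ii) is phrased in terms of them.

\textbf{Future Work.} Theorem~\ref{thm:main} uses replicability only at the distribution and the point under consideration. Requiring it everywhere is expensive: in agnostic learning over countable domains, the optimal sample size is of order $(d/\rho^2+\log(1/\delta))/\epsilon^2$ for VC dimension $d\ge1$ and $\epsilon,\delta,\rho<1/10$ \citep{Zhang26}. It would be useful to know for which natural distributions and learners $\Gamma(S)$ is small without this overhead.

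\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n_0=\lceil(d/\epsilon)\ln(d/\delta)\rceil$, and choose an integer $M\ge d$ with $Tn_0/M<1/2-k\epsilon$. Let $\cH$ consist of the indicators of the subsets of $\cX=[M]$ of size at most $d$. Its VC dimension is $d$.

We have $n_\cH(\epsilon,\delta)\le n_0$, and hence $N\le Tn_0$. Indeed, consider predicting $1$ on just the positive examples in a sample of size $n_0$. Under any marginal, the loss exceeds $\epsilon$ only if the sample misses a positive point of mass above $\epsilon/d$. This has probability at most $de^{-\epsilon n_0/d}\le\delta$.

Now run the given learner with the uniform marginal and the all-zero target. Each $h_i$ has expected loss at most $\epsilon+\delta$, so
\[
\frac1M\sum_{x\in\cX}\Pr[h_i(x)=1\text{ for some }i]\le k(\epsilon+\delta).
\]
Fix an $x$ whose term is at most $k(\epsilon+\delta)$, and change the target to the indicator of $\{x\}$. With the same sample points and the same seed, the output changes only if $x$ is drawn, which has probability at most $N/M$. Under the new target, therefore,
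\[
\Pr[e_k(\bh,x)=1]\ge1-k(\epsilon+\delta)-\frac NM>\frac12-k\delta\ge\frac12-\frac\gamma4\ge\gamma.\qedhere
\]
\end{proof}

\end{document}
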